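# The Frictionless Two-Player Game of Competition for Risk Has a Unique Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Competition for Risk game, players choose their own failure probabilities, failure is penalized, and the boldest survivor is rewarded. Abraham (2023) proved that the frictionless two-player game with equal penalties and independent failures has a unique Nash equilibrium. We prove that the frictionless two-player game has a unique *correlated* equilibrium, for every copula linking the two failures and every pair of positive penalties. We also prove a stability bound: under logistic frictions of size $\tau$, every $\varepsilon$-correlated equilibrium is within Wasserstein distance $K\sqrt{\varepsilon+\tau}$ of that equilibrium. The constant $K$ depends only on the penalties, and the exponent of $\varepsilon$ is optimal. This gives an error bound for solving the two-player game on a grid. Examples show that exact uniqueness can fail with frictions, with three or more players, and for coarse correlated equilibria.

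## 1. Introduction

A firm can attract customers by accepting a higher chance of ruin, but it profits only if it survives. Abraham (2023) models this trade-off by the Competition for Risk (CfR) game. His main result, Theorem 2.5, gives a unique Nash equilibrium for two players with equal penalties, independent failures and no market frictions. His Theorem 4.3 computes the equilibrium when the risks have correlation $\pm1$.

For other correlations, and for markets with frictions, he discretizes the game and runs regret-minimization algorithms. The general guarantees for such algorithms concern correlated or coarse correlated equilibria, which need not be close to any Nash equilibrium. His experiments suggest that the discretized games usually have a single correlated equilibrium, but the paper contains no theorem to this effect.

We first settle the question for the continuous two-player game without frictions. Theorem 2.4 shows that it has exactly one correlated equilibrium, for any dependence between the failures and any positive penalties, equal or not. In particular, the Nash equilibrium is unique for every Gaussian correlation $\rho\in[-1,1]$.

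We then make this quantitative. Theorem 4.1 bounds the distance to that equilibrium from every approximate correlated equilibrium of the two-player game, with or without frictions, uniformly over all dependence structures. Corollary 5.1 deduces a guarantee for regret matching on a grid.

Three examples mark the limits of uniqueness. They concern three or more players (Proposition 3.1), frictions (Proposition 4.3) and coarse correlated equilibria (Proposition 5.2).

The main proof, in Appendix A, constructs a randomized deviation for each player such that the two gains cancel at every action profile in the equilibrium support. Any correlated equilibrium must then leave both players indifferent over that support, and this determines it. Section 6 discusses earlier work and the origin of this method.

## 2. A model of competition with dependent risks

### 2.1. Description

Let $i\in\{1,2\}$ denote a player and $j$ the opponent. Player $i$ chooses a risk $r_i\in[0,1]$. Nature independently draws a pair $(\xi_1,\xi_2)$ with uniform marginals on $[0,1]$. Its joint distribution function $C$, the *copula*, is arbitrary: it need not be symmetric or have a density.

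Player $i$ fails if $\xi_i<r_i$, and then pays a penalty $P_i>0$. A sole survivor receives a reward of $1$. If both survive, a player who chose $x$ against $y$ misses the reward with probability

$$
\ell(x,y)=\begin{cases}[x<y]+\theta\,[x=y]&\text{if }\tau=0,\\ \sigma_\tau(y-x)&\text{if }\tau>0,\end{cases}
\qquad \sigma_\tau(z)=\frac1{1+e^{-z/\tau}}.
$$

Here $[\cdot]$ is the Iverson bracket and $\tau\ge0$ measures market frictions. Ties are either shared ($\theta=\frac12$) or unrewarded ($\theta=1$), and our results hold for both rules. Abraham's two-player model is the case of equal penalties and a Gaussian copula.

### 2.2. Normal form

Put $Q_i=1+P_i$ and $S_i(x,y)=\Pr[\xi_i\ge x,\ \xi_j\ge y]$, so that

$$S_1(x,y)=S_2(y,x)=1-x-y+C(x,y).$$

With the player's own action written first, the expected utility is

$$u_i(x,y)=1-Q_ix-S_i(x,y)\,\ell(x,y).\tag{1}$$

A measure in place of an argument means integration against that measure.

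### 2.3. Nash and correlated equilibrium

**Definition 2.1.** A law $\mu$ of $(r_1,r_2)$ is an *$\varepsilon$-correlated equilibrium* if, for both $i$ and every Borel map $\phi:[0,1]\to[0,1]$,

$$\mathbb E_\mu\big[u_i(\phi(r_i),r_j)-u_i(r_i,r_j)\big]\le\varepsilon.$$

It is a *correlated equilibrium* if this holds with $\varepsilon=0$.

Nash equilibria are the correlated equilibria that are product measures. The inequality extends to randomized deviations, since these can be written as $\phi(r_i,\zeta)$ with $\zeta$ uniform and independent.

**Definition 2.2.** Probability measures $\nu_1,\nu_2$ on $[0,h]$, with $0<h<1$, form a *balanced pair with cutoff $h$* if neither has an atom in $(0,h]$, at most one has an atom at $0$, and

$$\int_{(x,h]}S_i(x,y)\,\nu_j(dy)=Q_i(h-x)\qquad(0\le x\le h,\ i=1,2).\tag{2}$$

**Proposition 2.3.** *For $\tau=0$, a balanced pair is a Nash equilibrium, with utilities $1-Q_ih$.*

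*Proof.* By (1) and (2), $u_i(x,\nu_j)=1-Q_i\max(x,h)$ unless $x$ is an atom of $\nu_j$. At such an atom the utility is smaller, and $\nu_i$ puts no mass there. ∎

**Theorem 2.4.** *For every copula $C$ and all $P_1,P_2>0$, there is exactly one balanced pair $(\nu_1,\nu_2)$. Each $\nu_i$ has a bounded, positive density on $(0,h]$. When $\tau=0$, the product $\nu_1\otimes\nu_2$ is the only correlated equilibrium of the two-player CfR game.*

*Proof.* See Appendix A. ∎

**Corollary 2.5.** *Let $\tau=0$, let $C$ be symmetric, and let $0<P_1\le P_2$. In the game with common penalty $P_2$, both players use the same atomless law $\nu$. In the game with penalties $P_1,P_2$, the equilibrium is*

$$\nu_1=\nu,\qquad \nu_2=\frac{Q_1}{Q_2}\,\nu+\Big(1-\frac{Q_1}{Q_2}\Big)\delta_0.$$

*Proof.* With a common penalty, exchanging the two measures preserves balance. They are therefore equal, and so atomless. The displayed pair is then balanced for $P_1,P_2$. ∎

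Thus raising the smaller penalty, while keeping it below the larger one, does not change that firm's risk. It makes the rival take more risk.

For independent failures and a common penalty $P$, write $Q=1+P$. Then $\nu$ has density

$$\frac{Q(1-h)}{(1-x)^3}\ \text{ on }[0,h],\qquad\text{where}\quad \frac1{1-h}-(1-h)=\frac2Q.\tag{3}$$

This is the distribution in Abraham's Theorem 2.5.

## 3. The case of multiple players

Theorem 3.1 of Abraham (2023) gives an atomless symmetric equilibrium for $n$ players. For $n\ge3$, it is never the only correlated equilibrium.

**Proposition 3.1.** *Consider $n\ge3$ players with independent failures, a common penalty $P$ and no frictions. If $\nu$ is atomless and $\nu^{\otimes n}$ is a Nash equilibrium, then there is another correlated equilibrium.*

*Proof.* Take disjoint intervals $I_1,I_2,I_3$ of positive $\nu$-measure. Choose functions $\psi_k$ that vanish outside $I_k$, are nonzero in $L^1(\nu)$, and satisfy $|\psi_k|\le1$ and $\int\psi_k\,d\nu=\int y\psi_k(y)\,\nu(dy)=0$. Let

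$$\mu=\big(1+\psi_1(r_1)\psi_2(r_2)\psi_3(r_3)\big)\,\nu^{\otimes n}.$$

Apart from ties, which have probability zero, action $z$ gives player $i$ the utility

$$-Pz+(1-z)\prod_{k\ne i}\big(r_k+(1-r_k)[r_k<z]\big).$$

The integral of $y+(1-y)[y<z]$ against $\psi_k\nu$ vanishes for $z\notin I_k$. Every player has at least two opponents among players $1,2,3$, and $z$ lies in at most one of their intervals. Hence, conditionally on any recommendation, every action has the same expected utility under $\mu$ as under $\nu^{\otimes n}$. ∎

## 4. Market frictions

### 4.1. Stability of the equilibrium

We return to two players. Let $W$ be the Wasserstein-1 distance, with the $\ell^1$ metric on the square. Given $\mu$, let $\pi^i_x$ be the conditional law of $r_j$ given $r_i=x$, and set

$$\Delta(\mu)=\sum_{i=1}^2\mathbb E_\mu\,W(\pi^i_{r_i},\nu_j).$$

This measures how far the players' beliefs are from the equilibrium beliefs. It also controls the joint law:

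$$W(\mu,\nu_1\otimes\nu_2)\le\Delta(\mu).\tag{4}$$

To see this, let $\mu_1$ be the first marginal of $\mu$. The term $i=1$ bounds $W(\mu,\mu_1\otimes\nu_2)$. By convexity, the term $i=2$ bounds $W(\mu_1,\nu_1)$.

**Theorem 4.1.** *For all $P_1,P_2>0$ there is a constant $K=K(P_1,P_2)$ with the following property. For every copula and all $\varepsilon,\tau\ge0$, every $\varepsilon$-correlated equilibrium $\mu$ of the two-player game with friction $\tau$ satisfies*

$$\Delta(\mu)\le K\sqrt{\varepsilon+\tau}.$$

*Proof.* See Appendix A. ∎

**Proposition 4.2.** *The exponent $\frac12$ of $\varepsilon$ cannot be increased, even for independent failures, equal penalties, $\tau=0$ and product measures $\mu$.*

*Proof.* Let $\nu$ and $h$ be as in (3). For $0<a\le h$, give $\nu^a$ the density $Q(1-a)(1-y)^{-3}$ on $(0,a]$. This density has mass $\frac Q2\big((1-a)^{-1}-(1-a)\big)\le1$, and we put the remaining mass at $0$. Then $\nu^h=\nu$. Direct integration gives $u_1(x,\nu^a)=1-Q\max(x,a)$ for $x>0$, and action $0$ does no better.

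Under $\mu=\nu\otimes\nu^a$, player 2 has no profitable deviation. Player 1 can gain at most $Q\int(x-a)_+\,\nu(dx)=O((h-a)^2)$. On the other hand, $\nu^a$ has mean $Qa^2/(2(1-a))$, whose derivative at $a=h$ is positive. So $\Delta(\mu)=W(\nu^a,\nu)$ is at least a positive constant times $h-a$ as $a\uparrow h$. ∎

### 4.2. Frictions can create several equilibria

Theorem 4.1 confines all equilibria to a small set when $\tau$ is small. Exact uniqueness, however, does not hold for all $\tau$, even in Abraham's symmetric Gaussian model.

**Proposition 4.3.** *Let $P_1=P_2=P>0$, and let $C$ be the Gaussian copula with correlation $\rho\in(0,1]$. For every $\tau<1/(4P+2)$ sufficiently close to $1/(4P+2)$, there is $a>0$ such that $(a,0)$ and $(0,a)$ are both pure Nash equilibria.*

*Proof.* See Appendix B. ∎

## 5. Computing approximate equilibria

### 5.1. Regret matching on a grid

For $0<\delta\le1$, a *$\delta$-grid* is a finite subset of $[0,1]$ that meets every closed subinterval of length $\delta$. The two players may use different grids.

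**Corollary 5.1.** *Restrict the two-player game to $\delta$-grids, with any copula, any $\tau\ge0$ and $P_1,P_2>0$. Every $\varepsilon$-correlated equilibrium $\mu$ of this finite game satisfies*

$$W(\mu,\nu_1\otimes\nu_2)\le K'\sqrt{\varepsilon+\delta+\tau},$$

*where $K'$ depends only on $P_1,P_2$.*

*Proof.* We match each action $z$ with a grid action $z'$ such that $u_i(z',y)\ge u_i(z,y)-Q_i\delta$ for all $y$. If $z\le1-\delta$, take $z'\in[z,z+\delta]$ and use that $S_i\ell$ is nonincreasing in its first argument. Otherwise take $z'\in[0,\delta]$, and note that $u_i(z,y)\le\delta$ and $u_i(z',y)\ge-P_i\delta$.

So $\mu$ is an $(\varepsilon+\delta\max_iQ_i)$-correlated equilibrium of the continuous game. Apply Theorem 4.1 and (4). ∎

Hart and Mas-Colell (2000) prove that if all players of a finite game use their regret-matching procedure, based on conditional regrets, then the empirical distribution of play converges almost surely to the set of correlated equilibria. In the two-player CfR game on $\delta$-grids, all its limit points therefore lie almost surely within $K'\sqrt{\delta+\tau}$ of $\nu_1\otimes\nu_2$.

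### 5.2. Coarse correlated equilibria

Vanishing external regret only guarantees a *coarse* correlated equilibrium, in which the maps $\phi$ of Definition 2.1 are constant. This is not enough for uniqueness.

**Proposition 5.2.** *With two players, independent failures, equal penalties and $\tau=0$, some coarse correlated equilibrium gives both players more than their Nash utility.*

*Proof.* Let $\nu$ have mean $\bar r$ and variance $\gamma>0$. Put $\mu=\big(1-(x-\bar r)(y-\bar r)\big)\,\nu\otimes\nu$. Its marginals are $\nu$, so no constant deviation earns more than the Nash utility. Off the diagonal, the two utilities sum to $1-xy-P(x+y)$. Since $\mu$ is symmetric and $\mathbb E_\mu[xy]=\bar r^2-\gamma^2$, each player earns the Nash utility plus $\gamma^2/2$. ∎

## 6. Related works

Without penalties, the CfR game is a silent duel or game of boldness (Henig and O'Neill, 1992). For independent attempts, Presman and Sonin (2006) prove existence and uniqueness of Nash equilibrium in an $m$-player duel, under assumptions on the accuracy functions. Alpern and Howard (2017) and Hilhorst and Appert-Rolland (2017) compute symmetric equilibria.

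Betto and Thomas (2023) use Volterra equations to obtain the unique Nash equilibrium of two-player all-pay auctions with spillovers. Our Lemma A.1 is of the same kind. In their model the loser's payoff depends only on the loser's own action, which is not true of (1). All these uniqueness results concern Nash equilibria.

Correlated equilibrium is known to be unique under concavity conditions (Neyman, 1997; Ui, 2008) and in generic finite two-player zero-sum games (Viossat, 2008). Einy, Haimanko and Lagziel (2022) and Pavlov (2023) obtain uniqueness or payoff equivalence for all-pay auctions. The CfR utilities are not concave. Apart from ties they sum to $1-C(x,y)-P_1x-P_2y$, and the term $C$ in general prevents the usual reduction to a zero-sum game.

The use of randomized deviations and their stationary distributions as dual certificates comes from Hart and Schmeidler (1989), Nau and McCardle (1990) and Myerson (1997). Viossat (2008) applies it to finite games with a unique correlated equilibrium. Our contribution is the construction of such a certificate for every copula, with uniform bounds, and the resulting stability estimate.

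Propositions 3.1 and 5.2 are continuous counterparts of results for finite games. Rudov, Sandomirskiy and Yariv (2026) show that at most two players randomize in a unique correlated equilibrium. Sandomirskiy and Wincelberg (2026) show that a unique coarse correlated equilibrium of a symmetric game is pure. The mechanism behind Proposition 4.3 resembles the symmetry breaking studied by Amir, Garcia and Knauff (2010).

## 7. Conclusion

With two players, positive penalties and no frictions, a mediator's recommendations cannot sustain anything other than the Nash equilibrium, however the failures depend on each other. Small frictions, discretization and small conditional regrets move the outcome only slightly.

We have not optimized the constant in Theorem 4.1, and we do not claim that the rates in $\tau$ and $\delta$ are optimal. We also leave open exact uniqueness on finite grids, and exact uniqueness under frictions when $\rho\le0$.

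## References

- Abraham, L. (2023). A game of competition for risk. arXiv:2305.18941.
- Alpern, S., Howard, J. V. (2017). A short solution to the many-player silent duel with arbitrary consolation prize. arXiv:1712.00274.
- Amir, R., Garcia, F., Knauff, M. (2010). Symmetry-breaking in two-player games via strategic substitutes and diagonal nonconcavity: a synthesis. *J. Econ. Theory* 145.
- Betto, M., Thomas, M. W. (2023). Asymmetric all-pay auctions with spillovers. arXiv:2106.08496.
- Einy, E., Haimanko, O., Lagziel, D. (2022). Strong robustness to incomplete information and the uniqueness of a correlated equilibrium. *Econ. Theory* 73.
- Hart, S., Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.
- Hart, S., Schmeidler, D. (1989). Existence of correlated equilibria. *Math. Oper. Res.* 14.
- Henig, M., O'Neill, B. (1992). Games of boldness, where the player performing the hardest task wins. *Oper. Res.* 40.
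- Hilhorst, H. J., Appert-Rolland, C. (2017). Mixed-strategy Nash equilibrium for a discontinuous symmetric $N$-player game. arXiv:1710.09462.
- Myerson, R. B. (1997). Dual reduction and elementary games. *Games Econ. Behav.* 21.
- Nau, R. F., McCardle, K. F. (1990). Coherent behavior in noncooperative games. *J. Econ. Theory* 50.
- Neyman, A. (1997). Correlated equilibrium and potential games. *Int. J. Game Theory* 26.
- Pavlov, G. (2023). Correlated equilibria and communication equilibria in all-pay auctions. *Rev. Econ. Design*, doi:10.1007/s10058-023-00333-x.
- Presman, E., Sonin, I. (2006). The existence and uniqueness of Nash equilibrium point in an $m$-player game "Shoot later, shoot first!". *Int. J. Game Theory* 34.
- Rudov, K., Sandomirskiy, F., Yariv, L. (2026). Extreme equilibria: the benefits of correlation. arXiv:2604.27258.
- Sandomirskiy, F., Wincelberg, B. (2026). Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470.
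- Ui, T. (2008). Correlated equilibrium and concave games. *Int. J. Game Theory* 37.
- Viossat, Y. (2008). Is having a unique equilibrium robust? *J. Math. Econ.* 44.

## Appendix A. Proof of Theorems 2.4 and 4.1

Throughout, $K$ is a positive constant that depends only on $P_1,P_2$ and may change from line to line. In Sections A.1–A.5 the copula is a polynomial. Section A.6 removes this assumption.

Put

$$c_i=\partial_x\partial_yS_i,\qquad q_i(x,y)=-\partial_yS_i(x,y)=\int_x^1c_i(z,y)\,dz,\qquad s(x)=S_i(x,x).$$

We use the following facts.

- The density $c_i(x,y)=c_j(y,x)$ is nonnegative and integrates to $1$ in either variable.
- The function $q_i$ takes values in $[0,1]$, is nonincreasing in its first argument, and satisfies $q_i(0,y)=1$.
- We have $\partial_xS_i(x,y)=-q_j(y,x)$, so $s'(x)=-q_1(x,x)-q_2(x,x)\in[-2,0]$.
- We have $s(0)=1$ and $0<s(x)\le1-x$ on $[0,1)$. Positivity holds because $s$ is a nonzero, nonnegative, nonincreasing polynomial.

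Let

$$v_i(x,y)=1-Q_ix-S_i(x,y)[x\le y]$$

be the frictionless utility with unrewarded ties. For a finite signed measure $\alpha$, write

$$T_i\alpha(y)=\int_{[0,y]}S_i(t,y)\,\alpha(dt),\qquad\text{so that}\qquad v_i(\alpha,y)=\int(1-Q_it)\,\alpha(dt)-T_i\alpha(y).$$

### A.1. A balanced pair

**Lemma A.1.** *There is a balanced pair such that $h$, $1-h$ and $s(h)$ are at least $1/K$, and $\nu_j$ has a density with values in $[P_i,K]$ on $(0,h]$.*

*Proof.* For each $h\in(0,1)$, the Volterra equation

$$s(x)f_j(x)+\int_x^hq_j(y,x)f_j(y)\,dy=Q_i\qquad(0\le x\le h)\tag{5}$$

has a unique continuous solution. Its Neumann series shows that $N(h)=\max_j\int_0^h|f_j|$ is continuous and tends to $0$ as $h\to0$.

If $N(h)\le1$, then (5) gives first $sf_j\ge P_i$ and then $sf_j\le Q_i$. In particular, $P_i\int_0^hdx/s(x)\le1$. Since $s(x)\le1-x$, this is impossible for $h$ near $1$. We can therefore fix $h$ with $N(h)=1$.

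For this $h$,

$$\log\frac1{s(h)}\le2\int_0^h\frac{dx}{s(x)}\le\frac2{P_i}.$$

Hence $1-h\ge s(h)\ge1/K$ and $P_i\le f_j\le K$. As $N(h)=1$, we also get $h\ge1/K$.

Give $\nu_j$ the density $f_j$ and put any missing mass at $0$. At most one of the two measures receives an atom. The two sides of (2) vanish at $x=h$ and have the same derivative by (5), so they are equal. ∎

We fix this pair through Section A.5.

### A.2. Downward deviations

The first part of each deviation moves a player to lower risks. It is designed to cancel the terms of the total utility that couple the two actions.

**Lemma A.2.** *There are a nondecreasing $C^1$ function $\lambda:[0,h]\to[1,K]$ with $\lambda(0)=1$, and nonnegative measures $M^i_x$ on $[0,x]$ for $x\in[0,h]$, with the following properties. The measure $M^i_x$ is nondecreasing in $x$, has mass $\lambda(x)-1$, and has a density at most $K$. Moreover, on $[0,h]^2$,*

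$$T_1M^1_x(y)+T_2M^2_y(x)-\lambda(x\wedge y)S_1(x,y)=x+y-1.\tag{6}$$

*Proof.* **Construction.** On the triangle $0\le t\le x\le h$, we solve for $e_1,e_2$ in

$$
\begin{aligned}
s(t)e_i(x,t)={}&\lambda(t)c_i(x,t)+\int_0^tq_i(z,t)e_i(x,z)\,dz\\
&+\int_0^t\big(q_j(z,x)-q_j(t,x)\big)e_j(t,z)\,dz,
\end{aligned}\tag{7}
$$

where

$$g_i(x)=\int_0^xe_i(x,z)\,dz,\qquad\lambda(t)=1+\int_0^t(g_1+g_2).$$

This system has the form $e=c/s+\mathcal Le$, where $\mathcal L$ is a linear operator on pairs of continuous functions. It preserves nonnegativity, because $q_j(z,x)\ge q_j(t,x)$ for $z\le t$. For a finite constant $A$, which may depend on the copula,

$$|(\mathcal Le)_i(x,t)|\le A\int_0^t\max_k\sup_{x'\in[z,h]}|e_k(x',z)|\,dz.$$

Thus $\|\mathcal L^n\|\le A^n/n!$, and the Neumann series gives a continuous nonnegative solution.

Let $M^i_x$ have the density

$$m_i(x,t)=g_j(t)+\int_t^xe_i(z,t)\,dz\qquad(0\le t\le x).$$

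These measures are nonnegative and nondecreasing in $x$. By Fubini's theorem, $M^i_x$ has mass $\int_0^x(g_j+g_i)=\lambda(x)-1$.

**Uniform bounds.** Fix $x$ and let $I(t)=\int_0^te_i(x,z)\,dz$ for $t\le x$. Integrating (7) in $t$ gives

$$s(h)I(t)\le\lambda(x)+\int_0^tI+\int_0^tg_j\le2\lambda(x)+\int_0^tI.$$

By Gronwall's inequality, $g_i(x)=I(x)\le K\lambda(x)$. So $\lambda'\le K\lambda$, which gives $\lambda\le K$ and $g_i\le K$. Now (7) yields $e_i\le K(1+c_i)$. Since $c_i$ integrates to $1$ in its first variable, $m_i\le K$.

**The identity.** Let $\Theta(x,y)$ be the left side of (6). For $x\le y$,

$$\Theta(x,y)=\int_0^xS_1(t,y)m_1(x,t)\,dt+\int_0^xS_2(t,x)m_2(y,t)\,dt-\lambda(x)S_1(x,y).$$

The derivative of this expression in $y$ is

$$J(x,y)=-\int_0^xq_1(t,y)m_1(x,t)\,dt+\int_0^xS_2(t,x)e_2(y,t)\,dt+\lambda(x)q_1(x,y).$$

Using $m_1(x,x)=g_2(x)$ and $\lambda'=g_1+g_2$, we obtain

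$$
\begin{aligned}
\partial_xJ={}&s(x)e_2(y,x)-\lambda(x)c_2(y,x)-\int_0^xq_2(t,x)e_2(y,t)\,dt\\
&-\int_0^x\big(q_1(t,y)-q_1(x,y)\big)e_1(x,t)\,dt.
\end{aligned}
$$

This vanishes by (7) for $e_2(y,x)$. Hence $J(x,y)=J(0,y)=1$. The expression $\tilde J$ obtained by exchanging the players also equals $1$.

Differentiating along the diagonal gives

$$\frac d{dx}\Theta(x,x)=J(x,x)+\tilde J(x,x)+s(x)\big(g_1(x)+g_2(x)-\lambda'(x)\big)=2.$$

Since $\Theta(0,0)=-1$, we have $\Theta(x,x)=2x-1$. Then $J=1$ gives (6) for $x\le y$, and $\tilde J=1$ gives it for $y\le x$. ∎

### A.3. Deviations whose gains cancel

For $x>h$, set $\lambda(x)=\lambda(h)$ and $M^i_x=M^i_h$. Define

$$\beta^i=\lambda\nu_i-\int M^i_x\,\nu_i(dx),\qquad B^i_x=\beta^i+M^i_x.$$

So far $\beta^i$ is only a signed measure on $[0,h]$. It has mass $1$, and it consists of an atom of size $\nu_i(\{0\})$ at $0$ and a density $b_i$ with $|b_i|\le K$. Thus $B^i_x$ has mass $\lambda(x)$, and

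$$\int B^i_x\,\nu_i(dx)=\lambda\nu_i.\tag{8}$$

Put

$$
\begin{aligned}
\Psi(x,y)&=\lambda(x)(1-Q_1x)+\lambda(y)(1-Q_2y)-\lambda(x\wedge y)S_1(x,y),\\
\Gamma(x,y)&=v_1(B^1_x,y)+v_2(B^2_y,x)-\Psi(x,y).
\end{aligned}
$$

**Lemma A.3.** *We have $b_i\ge P_j$ almost everywhere on $[0,h]$, and*

$$\Gamma(x,y)\ge P_1(x-h)_++P_2(y-h)_+\qquad\text{on }[0,1]^2.$$

*Proof.* **Step 1: $\Gamma$ vanishes on $[0,h]^2$.** Let

$$k_i(x)=P_ix+Q_i\int(x-t)\,M^i_x(dt).$$

By (6), on this square,

$$\Gamma(x,y)=\text{const}+\big(k_1(x)-T_2\beta^2(x)\big)+\big(k_2(y)-T_1\beta^1(y)\big).\tag{9}$$

Both brackets are continuous. For $x\ne y$ we also have $\Gamma(x,y)=\Gamma_1(x,y)+\Gamma_2(y,x)$, where

$$\Gamma_i(x,y)=v_i(B^i_x,y)-\lambda(x)v_i(x,y).$$

By (8), $\int\Gamma_i(x,y)\,\nu_i(dx)=0$ for every $y$.

We also have $\int\Gamma_i(x,y)\,\nu_j(dy)=0$ for every $x\in(0,h]$. Indeed, by (2), $v_i(\cdot,\nu_j)$ equals $1-Q_ih$ on $[0,h]$, except at $0$ if $\nu_j$ has an atom there. In that case $B^i_x$ has no atom at $0$.

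Neither $\nu_i$ has an atom in $(0,h]$. Consequently $\Gamma(x,\nu_2)=0$ and $\Gamma(\nu_1,y)=0$ for all $x,y\in(0,h]$. Both brackets in (9) are therefore constant on $(0,h]$, and by continuity on $[0,h]$. So $\Gamma$ is constant on the square, and the constant is $0$.

**Step 2: positivity.** Step 1 shows that $T_i\beta^i-k_j$ is constant on $[0,h]$. The function $k_j(y)-P_jy$ is nondecreasing, because $M^j_y$ is nonnegative and nondecreasing in $y$. Differentiating the Lipschitz function $T_i\beta^i$ gives, almost everywhere,

$$s(y)b_i(y)\ge P_j+\nu_i(\{0\})+\int_0^yq_i(t,y)b_i(t)\,dt.\tag{10}$$

The negative part of $b_i$ therefore satisfies $s(h)b_i^-(y)\le\int_0^yb_i^-$, so it vanishes by Gronwall's inequality. Since $s\le1$, (10) now gives $b_i\ge P_j$. In particular, every $B^i_x$ is nonnegative.

**Step 3: outside the square.** For $y\ge h$ and any $x\in[0,1]$, we have $B^2_y=B^2_h$ and $\lambda(x\wedge y)=\lambda(x)$. Thus $\Gamma(x,\cdot)$ is smooth on $[h,1]$, with

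$$\partial_y\Gamma=\int q_1(t,y)\,B^1_x(dt)+Q_2\lambda(h)-\lambda(x)q_1(x,y)\ge(Q_2-1)\lambda(h)\ge P_2.$$

Likewise $\partial_x\Gamma\ge P_1$ for $x\in[h,1]$. Integrate these bounds, starting from $(x\wedge h,y\wedge h)$. ∎

### A.4. Near indifference determines the opponent's strategy

For a probability measure $\pi$ on $[0,1]$, define

$$D_i(\pi)=\int_0^h\!\!\int_0^1\big(v_i(z',\pi)-v_i(z,\pi)\big)_+\,dz'\,dz+\int(y-h)_+\,\pi(dy).$$

**Lemma A.4.** $W(\pi,\nu_j)\le K\sqrt{D_i(\pi)}$.

*Proof.* Write $d=D_i(\pi)$. Since $W\le1$, we may assume $d\le1$. Let

$$\Pi(z)=\pi([z,1]),\qquad G(z)=\nu_j([z,1]),\qquad H=\Pi-G.$$

Then $W(\pi,\nu_j)=\int_0^1|H|$ and $\int_h^1|H|=\int_h^1\Pi\le d$.

Let $V=v_i(\cdot,\pi)$, let $\bar V$ be its average on $[0,h]$, and put $\kappa=\bar V-(1-Q_ih)$. Jensen's inequality gives

$$\int_0^1(V-\bar V)_+\le\frac dh,\qquad\text{and hence}\qquad\int_0^h|V-\bar V|\le\frac{2d}h.\tag{11}$$

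For $y\ge z$ we have $S_i(z,y)=s(z)-\int_z^yq_i(z,t)\,dt$. So (2) and Fubini's theorem give, for $0<z\le h$,

$$V(z)-(1-Q_ih)=-s(z)H(z)+\int_z^1q_i(z,t)H(t)\,dt.$$

Let $\omega$ solve the Volterra equation

$$s(z)\omega(z)=1+\int_z^hq_i(z,t)\omega(t)\,dt\qquad(0\le z\le h).$$

Its kernel is nonnegative and $1/K\le s\le1$, so $1\le\omega\le K$. The function $Z=H+\kappa\omega$ satisfies

$$s(z)Z(z)-\int_z^hq_i(z,t)Z(t)\,dt=\bar V-V(z)+\int_h^1q_i(z,t)H(t)\,dt.$$

The right side has norm at most $Kd$ in $L^1[0,h]$. Gronwall's inequality, applied to $z\mapsto\int_z^h|Z|$, gives $\int_0^h|Z|\le Kd$. Therefore

$$W(\pi,\nu_j)\le K(d+|\kappa|).$$

It remains to bound $\kappa$. Let $\eta_0=\min(h,1-h)\ge1/K$ and $0<\eta\le\eta_0$.

- If $\kappa\ge0$, then $\Pi\ge0$ gives $\kappa\le\kappa\omega(z)\le|Z(z)|+G(z)\le|Z(z)|+K(h-z)$ on $(0,h]$. Integrate over $[h-\eta,h]$.
- If $\kappa<0$, use $V(z)\ge1-Q_iz-\Pi(z)$ to get $|\kappa|\le V(z)-\bar V+Q_i(z-h)+\Pi(z)$. Integrate over $[h,h+\eta]$ and use (11).

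In both cases $|\kappa|\eta\le K(d+\eta^2)$. Take $\eta=\eta_0\sqrt d$, or let $\eta\to0$ if $d=0$. This gives $|\kappa|\le K\sqrt d$. ∎

### A.5. The stability bound for polynomial copulas

Let $\mu$ be an $\varepsilon$-correlated equilibrium of the game with friction $\tau\ge0$. We need two comparisons between that game and the functions above.

First, $\ell(x,y)+\ell(y,x)\ge1$ and $\lambda$ is nondecreasing. Hence, everywhere on $[0,1]^2$,

$$\lambda(x)u_1(x,y)+\lambda(y)u_2(y,x)\le\Psi(x,y).\tag{12}$$

Second, $u_i(x,y)\ge v_i(x,y)-\ell(x,y)[x>y]$ and $\int_y^1\ell(x,y)\,dx\le\tau$. So if a nonnegative measure $\alpha$ consists of an atom at $0$ and a density at most $K$, then

$$u_i(\alpha,y)\ge v_i(\alpha,y)-K\tau.\tag{13}$$

We now improve the deviation $B^i_x$ using the belief $\pi^i_x$. Let $N^i_x$ be the image of Lebesgue measure on $[0,h]\times[0,1]$ under the map

$$(z,z')\mapsto\begin{cases}z'&\text{if }v_i(z',\pi^i_x)>v_i(z,\pi^i_x),\\z&\text{otherwise.}\end{cases}$$

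This measure depends measurably on $x$, has mass $h$, and has a density at most $2$. Set

$$\tilde B^i_x=B^i_x+P_j\big(N^i_x-\mathrm{Leb}_{[0,h]}\big).$$

By Lemma A.3, $\tilde B^i_x$ is nonnegative. It has mass $\lambda(x)$, and (13) applies to it. Moreover,

$$v_i(\tilde B^i_x,\pi^i_x)-v_i(B^i_x,\pi^i_x)=P_j\int_0^h\!\!\int_0^1\big(v_i(z',\pi^i_x)-v_i(z,\pi^i_x)\big)_+\,dz'\,dz.\tag{14}$$

Apply Definition 2.1 to the randomized deviation

$$x\mapsto\frac{\tilde B^i_x}{\lambda(h)}+\Big(1-\frac{\lambda(x)}{\lambda(h)}\Big)\delta_x.$$

Sum over the players. Using (12) and (13), and then Lemma A.3 and (14), we get

$$
\begin{aligned}
2\lambda(h)\varepsilon
&\ge\sum_i\mathbb E\big[u_i(\tilde B^i_{r_i},r_j)-\lambda(r_i)u_i(r_i,r_j)\big]\\
&\ge\mathbb E\,\Gamma(r_1,r_2)+\sum_i\mathbb E\,v_i\big(\tilde B^i_{r_i}-B^i_{r_i},\pi^i_{r_i}\big)-K\tau\\
&\ge\sum_iP_j\,\mathbb E\,D_i(\pi^i_{r_i})-K\tau.
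\end{aligned}
$$

Thus $\mathbb E\,D_i(\pi^i_{r_i})\le K(\varepsilon+\tau)$ for both players. Lemma A.4 and Jensen's inequality give

$$\Delta(\mu)\le K\sqrt{\varepsilon+\tau}.\tag{15}$$

### A.6. Arbitrary copulas

Let $C$ be any copula, and let $C_n$ be its bivariate Bernstein polynomial of order $n$. Each $C_n$ is a copula. Indeed, the Bernstein operator preserves the linear boundary values, and $\partial_x\partial_yC_n$ is a nonnegative combination of the masses that $C$ gives to grid squares. Since $C$ is continuous, $C_n\to C$ uniformly.

Let $(\nu^n_1,\nu^n_2)$, with cutoff $h_n$, be the pair given by Lemma A.1 for $C_n$. The bounds in that lemma do not depend on $n$. Along a subsequence, therefore, $h_n\to h\in(0,1)$, the masses at $0$ converge, and the densities converge weak-\* in $L^\infty[0,1]$.

The limits $\nu_j$ are probability measures on $[0,h]$, with densities in $[P_i,K]$ on $(0,h]$. At most one of them has an atom at $0$. Equation (2) passes to the limit for every $x<h$ and is trivial at $x=h$. So $(\nu_1,\nu_2)$ is balanced for $C$, and $W(\nu_j^n,\nu_j)\to0$.

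By (1), an $\varepsilon$-correlated equilibrium for $C$ is an $(\varepsilon+2\|C_n-C\|_\infty)$-correlated equilibrium for $C_n$, with the same friction. The constant in (15) does not depend on $n$. Letting $n\to\infty$ proves (15) for $C$ and the pair $(\nu_1,\nu_2)$.

Now take $\varepsilon=\tau=0$. By (4), every correlated equilibrium equals $\nu_1\otimes\nu_2$. By Proposition 2.3, the product of any balanced pair is a correlated equilibrium, so the balanced pair is unique. This proves Theorem 2.4, and (15) is then Theorem 4.1. ∎

## Appendix B. Proof of Proposition 4.3

We use two properties of the Gaussian copula with $\rho\in(0,1]$:

$$C(\cdot,a)\text{ is concave},\qquad C(a,a)/a^2\to\infty\ \text{ as }a\downarrow0.\tag{16}$$

For $\rho=1$, they follow from $C(x,a)=\min(x,a)$. For $\rho<1$, let $\Phi$ be the standard normal distribution function. Then

$$\partial_xC(x,a)=\Phi\!\left(\frac{\Phi^{-1}(a)-\rho\,\Phi^{-1}(x)}{\sqrt{1-\rho^2}}\right)$$

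is decreasing in $x$, which gives concavity. It also gives $C(a,a)\ge a\,\Phi(\chi\,\Phi^{-1}(a))$, where $\chi=\sqrt{(1-\rho)/(1+\rho)}<1$. Since $\Phi(\chi z)/\Phi(z)\to\infty$ as $z\to-\infty$, (16) follows.

Write the common utility as

$$u(x,y)=w(x,y)-C(x,y)\sigma_\tau(y-x),\qquad w(x,y)=1-Qx-(1-x-y)\sigma_\tau(y-x).$$

Let $\tau_0=1/(4P+2)$ and $\tau\in[\tau_0/2,\tau_0)$. Choose $L\ge1$ bounding all second derivatives of $w$ on $[0,1]^2$, uniformly in such $\tau$. Put

$$\eta=\partial_xw(0,0)=\frac1{4\tau}-P-\frac12>0.$$

Note that $\eta\to0$ as $\tau\uparrow\tau_0$.

**A best response to $0$.** We have $u(x,0)=w(x,0)=(1-x)\sigma_\tau(x)-Px$. Since $\sigma_\tau(x)\le\frac12+\frac x{4\tau}$ for $x\ge0$, and $\frac1{4\tau}>\frac12$,

$$w(x,0)-w(0,0)\le\eta x-x^2/2.\tag{17}$$

Let $a$ maximize $u(\cdot,0)$. Because $\eta>0$, the maximum exceeds $w(0,0)$, and (17) gives $0<a<2\eta$. For small $\eta$ the maximizer is interior, so $\partial_xw(a,0)=0$. Hence $\eta\le La$.

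**Action $0$ is a best response to $a$.** By (17) and the bound on $\partial_x\partial_yw$,

$$u(x,a)-u(0,a)\le x\Big(2La-\frac x2\Big)-C(x,a)\sigma_\tau(a-x).$$

This is nonpositive for $x\ge4La$.

Suppose instead that $x\le4La$. For $\tau$ close enough to $\tau_0$, we have $4La\le1$ and $\sigma_\tau(a-x)\ge\frac14$. Concavity and monotonicity give

$$C(x,a)\ge\frac{x\,C(4La,a)}{4La}\ge\frac{x\,C(a,a)}{4La}.$$

Therefore

$$u(x,a)-u(0,a)\le xa\left(2L-\frac{C(a,a)}{16La^2}\right).$$

By (16), this is nonpositive once $\tau$ is close enough to $\tau_0$. So $(a,0)$ is a Nash equilibrium, and by symmetry so is $(0,a)$. ∎
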